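# THE SPACE OF ALMOST KÄHLER STRUCTURES OF A RIEMANNIAN METRIC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oguro found uncountably many non-Kähler almost Kähler structures compatible with the product metric of $\mathbb H^3\times\mathbb R^{2n-3}$. We ask how large and how complicated such a family can be. On any connected Riemannian manifold of dimension $2n$, the compatible almost Kähler structures form a compact space of dimension at most $n(2n-1)$. So the number of parameters in Oguro's family can be improved at most by a factor tending to $2$. The shape of the family is nearly arbitrary when $n$ is allowed to grow. Every nonempty centrally symmetric real algebraic subset of a sphere is isomorphic to the set of all almost Kähler structures of some locally homogeneous metric on a compact nilmanifold, and none of these structures is Kähler. No other nonempty sets occur on closed manifolds.

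*2020 Mathematics Subject Classification.* 53C15, 53C30, 14P05.

*Key words and phrases.* Almost Kähler structures, nilmanifolds, real algebraic sets.

## 1. Introduction

Let $(M,g)$ be a connected smooth Riemannian manifold of dimension $2n$. An orthogonal almost complex structure $J$ is *almost Kähler* if the form $\Omega=g(J\cdot,\cdot)$ is closed, and *strictly almost Kähler* if moreover $J$ is not integrable. We write $\mathcal A(M,g)$ for the set of all almost Kähler structures of $g$, with the topology of smooth convergence on compact sets.

The Kähler structures of $g$ are parallel, so they can be read off from the holonomy group. They form a finite union of compact homogeneous spaces of dimension at most $n(n-1)$. If there are finitely many, their number is zero or a power of two. Holonomy gives no such description of $\mathcal A(M,g)$.

Extending an example of Oguro and Sekigawa [15], Oguro [14] showed that $\mathbb H^3\times\mathbb R^{2n-3}$ carries uncountably many strictly almost Kähler structures. In upper half-space coordinates, with $x_1>0$, his construction gives the forms

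$$\Omega=-d\Big(\frac{\cos\theta\,dx_2+\sin\theta\,dx_3}{x_1}\Big)+\Omega_0. \tag{1.1}$$

Here $\theta=\langle c,\cdot\rangle$ for a unit vector $c\in\mathbb R^{2n-3}$, and $\Omega_0$ is a constant Kähler form of the Euclidean space $c^\perp$. The pairs $(c,\Omega_0)$ make up $O(2n-3)/U(n-2)$, which has dimension $(n-1)(n-2)$.

Later, Apostolov, Drăghici and Moroianu [2] found strictly almost Kähler structures on some Hermitian symmetric spaces, and Di Scala and Nagy [7] proved a uniqueness theorem on Kähler–Einstein surfaces. Local obstructions were derived by prolongation by Armstrong [3] and, in unpublished work on dimension four, by Bryant. The subject is surveyed in [1]. We know of no earlier bound on the dimension of $\mathcal A(M,g)$ for general $n$, and of no description of the spaces that can occur.

In Section 3 we prove that $\dim\mathcal A(M,g)\le n(2n-1)$, without assuming completeness or analyticity. The proof differentiates the curvature identity of Gray [9] that is also used in [14]. Its pattern comes from Calabi's rigidity theorem [6]: successive derivatives are recovered from their Gram matrices. In Section 4 we determine exactly which spaces occur as $\mathcal A(M,g)$ when $M$ ranges over closed manifolds of all dimensions. This is a universality theorem in the spirit of Mnëv [12] and of Kapovich and Millson [10], although their results are not used.

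## 2. Preliminaries

By a *symmetric algebraic set* we mean a real algebraic subset $V$ of a Euclidean unit sphere with $V=-V$. Two such sets are *isomorphic* if there are mutually inverse odd polynomial maps between them.

**Lemma 1.** *The space $\mathcal A(M,g)$ is compact and metrizable, and each of its elements is determined by its infinite jet at one point. If $M$ is closed, then $J\mapsto\Omega$ identifies $\mathcal A(M,g)$ with a symmetric algebraic set in the space of harmonic $2$-forms.*

*Proof.* Since $*\Omega=\pm\Omega^{n-1}/(n-1)!$, the form $\Omega$ is closed and coclosed. Also $|\Omega|^2=n$, so interior elliptic estimates give compactness. A closed and coclosed form with a zero of infinite order vanishes identically [4]. This gives the statement on jets.

If $M$ is closed, the harmonic $2$-forms make up a finite-dimensional space. In it, $\mathcal A(M,g)$ is cut out by the even quadratic equations $J_p^2=-1$, $p\in M$. It lies on the unit sphere of a suitably normalized $L^2$ norm. □

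Let $J\in\mathcal A(M,g)$, let $\nabla$ be the Levi-Civita connection, and put

$$B_P=\tfrac12J\nabla_PJ,\qquad D=\nabla-B.$$

The operators $B_P$ are skew and anticommute with $J$. The connection $D$ preserves $g$ and $J$, and its torsion is $T(P,Q)=B_QP-B_PQ$. All tensors are extended complex linearly. In the formulas below, $X,X',Y,Z$ have type $(1,0)$.

The standard identity $\nabla_{JP}J=-J\nabla_PJ$ (see [1]) gives $B_{\bar X}Y=0$. Hence $T(\bar X,Y)=0$ and

$$g(B_\cdot\,\cdot,\cdot)=N+\bar N,$$

where $N(X,Y,Z)=g(B_XY,Z)$ is a tensor of type $(3,0)$. The equation $d\Omega=0$ gives $\mathfrak S\,N(X,Y,Z)=0$, where $\mathfrak S$ is the cyclic sum. Consequently

$$T(\bar X,\bar X')=\sum_a\overline{N(e_a,X,X')}\,e_a$$

for a unitary frame $(e_a)$ of $T^{1,0}M$.

With the convention $R(P,Q)=[\nabla_P,\nabla_Q]-\nabla_{[P,Q]}$, we have

$$R(P,Q)=R^D(P,Q)+[B_P,B_Q]+(D_PB)_Q-(D_QB)_P+B_{T(P,Q)}. \tag{2.1}$$

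The first two terms on the right commute with $J$, and the last three anticommute with it. Separating types, we obtain

$$(D_{\bar X'}N)(X,Y,Z)=g(R(\bar X',X)Y,Z), \tag{2.2}$$

$$\sum_aN(e_a,Y,Z)\,\overline{N(e_a,X,X')}=g(R(\bar X,\bar X')Y,Z). \tag{2.3}$$

Equation (2.3) is Gray's identity.

Next we describe the manifolds used in Section 4. Let $W\ne0$ be a Euclidean space, and let $b:\Lambda^2W\to W$ be linear and surjective. Assume that $b$ has rational coefficients with respect to some basis of the source copy of $W$ and some basis of the target copy. The bracket

$$[(x,u),(y,v)]=(0,b(x,y))$$

makes the orthogonal sum $W\oplus W$ a two-step nilpotent Lie algebra with rational structure constants. Its simply connected group therefore has a cocompact lattice [11]. Let $(M_b,g_b)$ be the quotient by such a lattice, with the metric induced by the left-invariant one.

**Lemma 2.** *The elements of $\mathcal A(M_b,g_b)$ are exactly the invariant structures $J(x,u)=(-A^{-1}u,Ax)$, where $A\in O(W)$ satisfies*

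$$\mathfrak S\,\langle Ax,b(y,z)\rangle=0\qquad(x,y,z\in W). \tag{2.4}$$

*All of them are strictly almost Kähler.*

*Proof.* By Nomizu's theorem [13], the invariant forms compute the de Rham cohomology of $M_b$. They are preserved by $d$ and by its adjoint, so every class has an invariant harmonic representative. Thus every harmonic form is invariant, and so is every $J\in\mathcal A(M_b,g_b)$.

Since $b$ is surjective, the central subspace $0\oplus W$ is spanned by brackets. A closed invariant $2$-form therefore vanishes on it. Hence $J$ exchanges the two copies of $W$ and has the stated form. For such a $J$, the equation $d\Omega=0$ is (2.4).

For $P,Q\in W\oplus0$, the vectors $JP$ and $JQ$ are central. So the Nijenhuis tensor takes the value $-[P,Q]$ on them, and this is not identically zero. □

## 3. The number of parameters

Write $D=D'+D''$ for the splitting into derivatives in directions of type $(1,0)$ and $(0,1)$. Put $N_1=N$ and $N_{k+1}=D'N_k$, so that $N_k$ has type $(k+2,0)$.

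Call the slot of $N_k$ that comes from the first slot of $N$ its *marked slot*. Filling all the other slots gives linear forms on $T^{1,0}M$, which we call the *covectors of $N_k$*. Let $G_{k,l}$ be the contraction of $N_k\otimes\bar N_l$ over the two marked slots. Its components are the Hermitian products of the covectors of $N_k$ with those of $N_l$.

For $a,b\ge0$, let $\mathcal P_{a,b}$ be the class of tensors obtained from

$$g,\quad J,\quad \nabla^iR\ \ (i\ge0),\quad N_1,\dots,N_a,\quad \bar N_1,\dots,\bar N_b$$

by tensor products, permutations of slots, contractions and complex linear combinations. The formula used must be the same for every $J\in\mathcal A(M,g)$. Conjugation exchanges $\mathcal P_{a,b}$ and $\mathcal P_{b,a}$.

**Proposition 3.** *For all $k,l\ge1$, we have $G_{k,l}\in\mathcal P_{k-1,l-1}$. Moreover, $\nabla^kJ\in\mathcal P_{k,k}$.*

*Proof.* For $X$ of type $(1,0)$, the operator $B_X$ involves $N$ but not $\bar N$. Hence $D'\nabla^iR\in\mathcal P_{1,0}$. By (2.2), both $D''N_1$ and $D'\bar N_1$ lie in $\mathcal P_{0,0}$. The Leibniz rule now gives

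$$D'\mathcal P_{a,1}\subset\mathcal P_{a+1,1}. \tag{3.1}$$

Taking the part of (2.1) that commutes with $J$, we see that $R^D\in\mathcal P_{1,1}$. The torsion has no component of type $(1,1)$. So, up to the order of slots, the Ricci identity reads

$$D''N_{k+1}=D'D''N_k+R^D*N_k,$$

where $*$ denotes a sum of contractions. By (3.1) and induction, $D''N_k\in\mathcal P_{k-1,1}$ for every $k\ge1$. Conjugating and applying the Leibniz rule again, we get

$$D'\bar N_l\in\mathcal P_{1,l-1},\qquad D'\mathcal P_{a,b}\subset\mathcal P_{a+1,b},\qquad D''\mathcal P_{a,b}\subset\mathcal P_{a,b+1}. \tag{3.2}$$

Since $\nabla=D'+D''+B$, it follows that $\nabla^kJ\in\mathcal P_{k,k}$.

By (2.3), $G_{1,1}\in\mathcal P_{0,0}$. If $G_{k,l}\in\mathcal P_{k-1,l-1}$, then (3.2) gives

$$G_{k+1,l}=D'G_{k,l}-N_k*D'\bar N_l\in\mathcal P_{k,l-1}.$$

The conjugate computation raises $l$, and the induction is complete. □

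**Theorem 4.** *For every connected Riemannian manifold $(M,g)$ of dimension $2n$, the space $\mathcal A(M,g)$ is compact and has covering dimension at most $n(2n-1)$.*

*Proof.* Fix $p\in M$. Consider tuples $(J,\nu_1,\dots,\nu_k)$, where $J$ is an orthogonal complex structure on $T_pM$ and $\nu_i$ is a tensor of type $(i+2,0)$ for $J$. Let $\mathcal Y_k$ be the set of tuples that satisfy the formulas of Proposition 3 for all $G_{i,j}$ with $i,j\le k$, with $\nu_i$ in place of $N_i$. This is a real algebraic set.

Let $\mathcal Y_k^d$ be the semialgebraic subset on which the covectors of $\nu_1,\dots,\nu_k$ together span a complex space of dimension $d$. We claim that

$$\dim\mathcal Y_k^d\le n(n-1)+n^2-(n-d)^2. \tag{3.3}$$

For $k=0$ we have $d=0$ and $\mathcal Y_0=O(2n)/U(n)$, so (3.3) holds.

Take two points of $\mathcal Y_k$ over the same point of $\mathcal Y_{k-1}^d$. The formulas for $G_{i,j}$ with $i,j\le k$ do not involve $\nu_k$. So the two families of covectors have the same Gram matrix, and a unitary map carries one family to the other. This map fixes the covectors of $\nu_1,\dots,\nu_{k-1}$, and therefore belongs to a subgroup $U(n-d)$.

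If the new span has dimension $d'$, the fibre is thus contained in a single orbit $U(n-d)/U(n-d')$. This orbit has dimension $(n-d)^2-(n-d')^2$. For a semialgebraic map, the dimension of the source is at most that of the target plus the largest dimension of a fibre [5]. Hence (3.3) follows by induction. In particular, $\dim\mathcal Y_k\le n(2n-1)$ for all $k$.

The map $J\mapsto(J,N_1,\dots,N_k)_p$ sends $\mathcal A(M,g)$ continuously onto a compact subset of $\mathcal Y_k$. By Proposition 3 these maps together determine the infinite jet of $J$ at $p$, so by Lemma 1 they separate points. The compact space $\mathcal A(M,g)$ is therefore the inverse limit of its images. An inverse limit of a sequence of compact metric spaces of dimension at most $m$ has dimension at most $m$ [8, §1.13]. This proves the theorem. □

## 4. Examples

We now prove the converse of the last statement of Lemma 1.

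**Theorem 5.** *Let $V$ be a nonempty symmetric algebraic set. There is a compact two-step nilmanifold $M$, of dimension depending on $V$, with an invariant metric $g$ such that $\mathcal A(M,g)$ is isomorphic to $V$. Every element of $\mathcal A(M,g)$ is strictly almost Kähler.*

We first describe $V$ by prescribing the lengths of several orthogonal projections of a vector. We then build a Lie algebra in which (2.4) imposes exactly these lengths.

In $\mathbb R^{2k}=\mathbb R^k\oplus\mathbb R^k$, put $F_0=\mathbb R^k\oplus0$. Call a subspace *admissible* if it equals $hF_0$ for some $h\in SO(2k,\mathbb Q)$.

**Lemma 6.** *Let $V$ be a nonempty symmetric algebraic set. There are a positive multiple $k$ of $8$, distinct admissible subspaces $F_1,\dots,F_r$ with orthogonal projections $\pi_j$, and numbers $\alpha_j\in(0,1)$, with the following properties. The first two subspaces are $F_1=\{(4u,3u)\}$ and $F_2=\{(4u,-3u)\}$, and the set*

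$$V'=\{\xi\in\mathbb R^{2k}:\ |\xi|\le1,\ \ |\pi_j\xi|=\alpha_j\ \text{ for all } j\}$$

*lies on the unit sphere and is isomorphic to $V$.*

*Proof.* Write $V\subset S^{m-1}$ as the zero set of one polynomial $f$. Replace $f$ by $f(x)^2+f(-x)^2$, and multiply its homogeneous parts by powers of $|x|^2$. We may then assume that $f$ is homogeneous of degree $2d$, with $d$ odd.

The odd map $x\mapsto x^{\otimes d}$ embeds $S^{m-1}$ in a unit sphere, and its inverse is given by contraction. Its image consists of the unit symmetric tensors that have rank one as $m\times m^{d-1}$ matrices. Symmetry, the rank condition and the equation $f=0$ can all be expressed by the vanishing of quadratic forms in the tensor. So we may assume that

$$V=\{u:\ |u|=1,\ \ p_j(u)=0\ \text{ for all } j\},$$

with finitely many real quadratic forms $p_j$.

After a common rescaling, write $p_j=\sum_{i=1}^s\mu_ip_{ji}$, where the forms $p_{ji}$ are rational, the $\mu_i$ are nonzero, and $\sum\mu_i^2=1$. The linear isometry $u\mapsto(\mu_1u,\dots,\mu_su)$ maps $V$ onto the set of $(w_1,\dots,w_s)$ satisfying

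$$\langle w_i,w_{i'}\rangle=\mu_i\mu_{i'},\qquad \sum_ip_{ji}(w_1,w_i)=0.$$

Indeed, the first equations give $|\mu_1w_i-\mu_iw_1|^2=0$. We may therefore assume that $V\subset S^{l-1}$ is defined by finitely many equations $q(w)=\lambda$, with $q$ a rational quadratic form and $\lambda$ real. Replacing $q$ by $\frac12|w|^2+\varepsilon q$ for a small rational $\varepsilon>0$, we make both $q$ and $|w|^2-q$ positive definite. Then $0<\lambda<1$, because $V$ is nonempty.

Choose a multiple $k\ge4l$ of $8$, and regard $\mathbb R^l$ as a subspace of $F_0$. Put $\alpha_1=\alpha_2=4/5$. For $\xi=(u,v)$, the first two equations of $V'$ imply $16|u|^2+9|v|^2=16$. Given $|\xi|\le1$, they hold if and only if $v=0$ and $|u|=1$.

Let $F_3$ be spanned by the vectors $(4e_i,3e_i)$ for $i\le l$ and $(0,e_i)$ for $i>l$, and put $\alpha_3=4/5$. The third equation then says that $u\in\mathbb R^l$. The subspaces $F_1,F_2,F_3$ are clearly admissible.

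Now consider one equation $q(w)=\lambda$. By diagonalization over $\mathbb Q$ and the four-square theorem, each of $q$ and $|w|^2-q$ is a sum of $4l$ squares of rational linear forms. These forms define a rational isometric embedding $\mathbb R^l\to\mathbb R^k\oplus\mathbb R^k$ whose first component has squared length $q$. By Witt's theorem it extends to some $h\in O(2k,\mathbb Q)$, and we can arrange that $\det h=1$. The projection of $w\in\mathbb R^l$ to $h^{-1}F_0$ has squared length $q(w)$. Add this subspace to the list, with $\alpha=\sqrt\lambda$.

After doing this for every equation, we have $V'=V$. A repeated subspace comes with the same $\alpha$, since $V$ is nonempty, so repetitions can be deleted. □

We need some standard Clifford algebra. Since $8$ divides $k$, there is a linear map $\gamma_0:\mathbb R^k\to\operatorname{End}\Sigma_0$, with $\Sigma_0=\mathbb R^{2^{k/2}}$, such that $\gamma_0(u)^2=|u|^2$ and the $\gamma_0(e_i)$ are symmetric integer matrices generating $\operatorname{End}\Sigma_0$. For $k=8$ one takes the matrices $\left(\begin{smallmatrix}0&L\\L^t&0\end{smallmatrix}\right)$, where $L$ is left multiplication by a basis octonion. Tensor products as in (4.1) below give the other values of $k$.

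The product $\Gamma=\gamma_0(e_1)\cdots\gamma_0(e_k)$ is a symmetric involution that anticommutes with every $\gamma_0(u)$. On $\Sigma=\Sigma_0\otimes\Sigma_0$ put

$$\gamma(u,v)=\gamma_0(u)\otimes1+\Gamma\otimes\gamma_0(v). \tag{4.1}$$

Then $\gamma(\xi)^2=|\xi|^2$. We identify the vector spaces $\Lambda\mathbb R^{2k}$ and $\operatorname{End}\Sigma$ by sending $\xi_1\wedge\dots\wedge\xi_p$ to $\gamma(\xi_1)\cdots\gamma(\xi_p)$ for orthonormal $\xi_i$. The volume element corresponds to $\Gamma\otimes\Gamma$.

Write $F_j=h_jF_0$ with $h_j\in SO(2k,\mathbb Q)$. Each $h_j$ is a product of an even number of reflections in rational vectors. The product of their images under $\gamma$ is an invertible rational matrix $U_j$ with

$$U_j\gamma(\xi)U_j^{-1}=\gamma(h_j\xi).$$

It commutes with $\Gamma\otimes\Gamma$. Define

$$\mathcal C_j=U_j(\operatorname{End}\Sigma_0\otimes1)U_j^{-1},\qquad \mathcal L_j=\mathcal C_j+U_j(\Gamma\otimes\operatorname{End}\Sigma_0)U_j^{-1}.$$

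By (4.1),

$$\mathcal C_j=\Lambda F_j,\qquad \mathcal L_j=\Lambda F_j+\Lambda^{\rm odd}F_j^\perp+\Lambda^kF_j\wedge\Lambda^{\rm even}F_j^\perp. \tag{4.2}$$

**Lemma 7.** *Every element of $\mathcal L_1\cap\mathcal L_2$ has the form $s+\gamma(\xi)+s'\,\Gamma\otimes\Gamma$, with $s,s'\in\mathbb R$ and $\xi\in\mathbb R^{2k}$.*

*Proof.* Both spaces are graded, so we work in one degree $p$ at a time.

For even $p$, the degree $p$ part of $\mathcal L_j$ is $\Lambda^pF_j$ if $p\le k$, and the Hodge dual of $\Lambda^{2k-p}F_j^\perp$ if $p>k$. Since $F_1\cap F_2=F_1^\perp\cap F_2^\perp=0$, only $p=0$ and $p=2k$ contribute to the intersection.

For odd $p$, the degree $p$ part is $\Lambda^pF_j+\Lambda^pF_j^\perp$. The spaces $F_1,F_1^\perp,F_2,F_2^\perp$ are the images of $u\mapsto(u,tu)$ for four distinct numbers $t$. The $p$-th exterior power of this map is $\sum_{i=0}^pt^i\Phi_i$, where $\Phi_i$ takes values in bidegree $(p-i,i)$. Each $\Phi_i$ is injective, because following it by the map induced by $(u,v)\mapsto u+v$ gives $\binom pi$ times the identity.

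A linear relation among the four exterior powers therefore gives elements $a_t\in\Lambda^p\mathbb R^k$ with $\sum_tt^ia_t=0$ for $0\le i\le p$. If $p\ge3$, the Vandermonde determinant forces all $a_t=0$. So among odd degrees only $p=1$ contributes. □

*Proof of Theorem 5.* Take the data of Lemma 6, and put $\beta_j=(1-\alpha_j^2)^{1/2}$. Let $X_j$ and $Y_j$ be copies of $\Sigma_0$, and form the orthogonal sum

$$W=\Sigma\oplus\bigoplus_{j=1}^r(X_j\oplus Y_j).$$

For $x\in X_j$, $y\in Y_j$ and $z\in\Sigma$, define $b(x,y)\in\Sigma$, $b(y,z)\in X_j$ and $b(z,x)\in Y_j$ by

$$\begin{aligned}
b(x,y)&=-U_j(x\otimes y),\\
\langle b(y,z),x\rangle&=\alpha_j\langle U_j(x\otimes y),z\rangle,\\
\langle b(z,x),y\rangle&=\beta_j\langle U_j(\Gamma x\otimes y),z\rangle.
\end{aligned}$$

Extend $b$ by skew symmetry, and let it vanish on all other pairs of summands. Then $b$ is surjective. Its coefficients become rational when the standard bases of $X_j$ and $Y_j$ in the target are multiplied by $\alpha_j$ and $\beta_j$. We take $(M,g)=(M_b,g_b)$. By Lemma 2, it remains to find all $A\in O(W)$ that satisfy (2.4).

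*Step 1: $A$ preserves each summand.* Call the $X_j$ and $Y_j$ *small summands*. Call $X_j$ and $Y_j$ *partners*, and denote the partner of a small summand $E$ by $E^+$.

Let $w$ lie in a small summand of index $i$, and choose $j\ne i$. For $x\in X_j$ and $y\in Y_j$, equation (2.4) gives $\langle Aw,b(x,y)\rangle=0$. Hence $Aw$ is orthogonal to $\Sigma$.

For a small summand $E$ of index $j$, define $\Theta_E:E\otimes E^+\to\Sigma$ by

$$\langle\Theta_E(w\otimes v),z\rangle=\langle b(w,z),v\rangle.$$

By the formulas for $b$, this is an isomorphism. It carries $\operatorname{End}X_j$ to $\mathcal C_j$, and $\operatorname{End}Y_j$ to the commutant $\mathcal C_j'$.

Let $E_1,E_2$ be small summands that are not partners. Let $K_1:E_1\to E_2^+$ and $K_2:E_2\to E_1^+$ be the corresponding blocks of $A$. Applying (2.4) to $w_1\in E_1$, $w_2\in E_2$ and $z\in\Sigma$, we get

$$\Theta_{E_2}(w_2\otimes K_1w_1)=\Theta_{E_1}(w_1\otimes K_2w_2). \tag{4.3}$$

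We claim that $K_1=0$. If $E_1=E_2$, this follows by taking $w_1,w_2$ linearly independent.

Otherwise $E_1$ and $E_2$ have different indices $i$ and $j$. If one of $K_1,K_2$ has a nonzero kernel, then (4.3) makes the other vanish, and so both vanish. If both are invertible, the two sides of (4.3) define one isomorphism $E_1\otimes E_2\to\Sigma$. It carries the unordered pair $\{\operatorname{End}E_1,\operatorname{End}E_2\}$ both to $\{\mathcal C_i,\mathcal C_i'\}$ and to $\{\mathcal C_j,\mathcal C_j'\}$. But $\mathcal C_i\neq\mathcal C_j$ by (4.2), since $F_i\ne F_j$. Also $\mathcal C_i\ne\mathcal C_j'$, since $\gamma(\xi)$ and $\gamma(\eta)$ do not commute for independent $\xi,\eta$. This contradiction proves the claim.

As $E_2$ varies, $E_2^+$ runs through all small summands other than $E_1$. So $A$ preserves each small summand. Being orthogonal, it also preserves $\Sigma$.

*Step 2: the diagonal blocks.* Write $A_0,P_j,Q_j$ for the blocks of $A$ on $\Sigma,X_j,Y_j$. For a block diagonal $A$, equation (2.4) is equivalent to

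$$U_j^{-1}A_0^tU_j=\alpha_jP_j\otimes1+\beta_j\,\Gamma\otimes Q_j\qquad(1\le j\le r). \tag{4.4}$$

In particular $A_0^t\in\mathcal L_1\cap\mathcal L_2$. By Lemma 7,

$$A_0=A_0^t=s+\gamma(\xi)+s'\,\Gamma\otimes\Gamma.$$

Put $h_j^{-1}\xi=(u_j,v_j)$, so that $|u_j|=|\pi_j\xi|$. The spaces $\operatorname{End}\Sigma_0\otimes1$ and $\Gamma\otimes\operatorname{End}\Sigma_0$ meet in the line spanned by $\Gamma\otimes1$. So (4.4) gives real numbers $t_j$ with

$$\alpha_jP_j=s+\gamma_0(u_j)+t_j\Gamma,\qquad \beta_jQ_j=-t_j+\gamma_0(v_j)+s'\Gamma. \tag{4.5}$$

We use the following observation. Let $H$ be a traceless symmetric matrix with scalar square, and let $c\in\mathbb R$. If $c+H$ is a multiple of an orthogonal matrix, then squaring shows that $c=0$ or $H=0$.

Suppose that $s\ne0$. The observation applied to $A_0$ gives $\xi=0$ and $s'=0$. Applied to $P_j$, it gives $t_j=0$. Then $Q_j=0$, which is impossible. Thus $s=0$ and $|\xi|^2+s'^2=1$.

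Suppose that $t_j\ne0$. The observation applied to $Q_j$ gives $v_j=0$ and $s'=0$, so $|u_j|=1$. Squaring the first equation of (4.5) gives $\alpha_j^2=1+t_j^2$, contrary to $\alpha_j<1$.

So $t_j=0$ and $|\pi_j\xi|=\alpha_j$ for every $j$. Hence $\xi\in V'$. By Lemma 6, $|\xi|=1$, and therefore $s'=0$. We conclude that

$$A_0=\gamma(\xi),\qquad P_j=\gamma_0(u_j)/\alpha_j,\qquad Q_j=\gamma_0(v_j)/\beta_j. \tag{4.6}$$

Conversely, for every $\xi\in V'$ the matrices (4.6) are orthogonal and satisfy (4.4). The associated form $\Omega$ depends linearly and injectively on $\xi$. So $\mathcal A(M,g)$ is isomorphic to $V'$, and hence to $V$. All its elements are strictly almost Kähler by Lemma 2. □

**Corollary 8.** *For every nonempty compact real algebraic set $K$, there is a closed locally homogeneous Riemannian manifold whose space of almost Kähler structures is homeomorphic to two disjoint copies of $K$, exchanged by $J\mapsto-J$. In particular, $K$ may be any closed smooth manifold, and the number of almost Kähler structures may be any positive even integer.*

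*Proof.* After scaling, inverse stereographic projection takes $K$ to an algebraic subset of a sphere contained in an open hemisphere. Apply Theorem 5 to the union of this set with its negative. Finite sets are algebraic, and every closed smooth manifold is diffeomorphic to a real algebraic set by the Nash–Tognoli theorem [5, §14.1]. □

The manifolds constructed above have large dimension, but singular spaces of almost Kähler structures already appear in dimension six.

**Example.** Let $W=\mathbb R^3$ and $b(x,y)=L(x\times y)$, where $L=\operatorname{diag}(1,1,2)$. Then (2.4) reads $\operatorname{tr}(LA)=0$. Writing $\pm A$ as the rotation given by a unit quaternion $(a_0,a_1,a_2,a_3)$, we obtain

$$2a_0^2=a_1^2+a_2^2.$$

So $\mathcal A(M_b,g_b)$ consists of two copies of a quadric cone in $\mathbb{RP}^3$, each with one singular point.

**Remark 1.** Theorem 4 cannot be proved by evaluation at a point, as the bound for Kähler structures is. Take (1.1) on $\mathbb H^3\times\mathbb R$, and a point $p$ with $\theta(p)=0$. The rotations of $\mathbb H^3$ about the geodesic through $p$ tangent to $\partial/\partial x_3$ fix $J_p$. They act on the components of the nonzero tensor $N_p$ with weights $1$ and $2$, up to a common sign. They therefore produce a circle of structures with the same value at $p$.

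**Remark 2.** The structures (1.1) are all congruent under isometries. On a closed manifold the isometry group acts on harmonic forms through a finite group. So when $\dim V>0$, Theorem 5 gives uncountably many pairwise non-congruent strictly almost Kähler structures for one metric.

**Remark 3.** By Theorem 4, realizing $V$ in dimension $2n$ requires $n(2n-1)\ge\dim V$. So the dimension in Theorem 5 cannot be fixed. The family (1.1) shows that the order $n^2$ in Theorem 4 is correct, even for strictly almost Kähler structures. We do not determine the best leading constant, which lies between $1$ and $2$.
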